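# Identifying Conjunctive Subconcepts from a Weak Pairwise Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Divide algorithm of Baskiotis, Sebag and Gaudel looks for the $m$ representatives of a conjunctive subconcept among $n$ examples, using a pairwise test that reports a false link with probability $q$. We study this task when the false links touching the representatives are independent and all links among the other examples are chosen afterwards by an adversary. This is the semirandom planted clique problem without edge deletions. For every fixed $\varepsilon>0$, given $m$ and $q$, we recover the representatives exactly, in polynomial time and within a list of $(1+o(1))n/m$ candidates, provided that $m\ge n^{1/2+\varepsilon}(1-q)^{-3/4}$ and $n$ is large. The failure probability is exponentially small in $(1-q)m$. For $1-q=n^{-\gamma}$ with $0<\gamma<2/5$, this improves the published bounds on $m$ by a polynomial factor.

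## 1 Introduction

In structural software testing, the feasible paths of a program form a disjunction of conjunctive subconcepts. Baskiotis, Sebag and Gaudel [1] separate these subconcepts before generating new paths. They test each pair of feasible paths for membership in a common subconcept, and grow a clique in the resulting graph. Their main proposition bounds the probability that this greedy construction selects a wrong example.

The test errs on one side only, with probability $q$, and lowering $q$ costs calls to a constraint solver. This paper asks how close to 1 the value of $q$ may be. The degree comparison of [1] needs $q$ to be at most about $m/n$. Much more is known from work on semirandom planted cliques [2–7]. Up to constants, polynomial time suffices when $m\ge\sqrt n\,\log^2 n\,(1-q)^{-4}$ [6]. It also suffices for approximate recovery when $m\ge n^{2/3}(1-q)^{-1/3}$ [4]. There is evidence that methods based on certifying the absence of bicliques cannot go below $\sqrt n\,(1-q)^{-1}$ [5].

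Our contribution is a polynomial-time algorithm for $m\ge n^{1/2+\varepsilon}(1-q)^{-3/4}$, for fixed $\varepsilon>0$, in the model of [3, 6, 7]. We build from the graph a linear map that tests whether two candidate cliques are equal. A dimension count then shows that such a test forces a semidefinite relaxation to give substantial weight to overlapping candidates.

Section 2 gives the model and the theorem. Section 3 analyzes the algorithm under two deterministic assumptions. Section 4 verifies them in the random model and compares the bounds. Section 5 discusses related work and open questions.

## 2 Position of the problem

Let $V$ be a set of $n$ positive examples, and let $C\subset V$ consist of the $m$ representatives of one subconcept. The other examples are called *spurious*. In [1], two examples are *linked* if $M$ random paths drawn from their least general generalization are all feasible. Two representatives are always linked. Examples from different subconcepts are linked with probability $q=p^M$, where $p$ is the probability that one sampled path is feasible.

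The analysis in [1] treats false links to $C$ as independent, and takes the worst case for links between spurious examples. We use the following form of these assumptions.

**Definition:** *Semirandom link graph*

1. All pairs inside $C$ are linked.
2. Each pair in $C\times(V\setminus C)$ is linked independently with probability $q<1$.
3. An adversary who sees these links chooses the links inside $V\setminus C$.

The adversary can create about $n/m$ cliques that look like $C$. The goal is therefore a short list containing $C$, from which a known representative selects the right entry.

**Theorem:** *Identifying a subconcept from a weak test*

There are absolute constants $c_1,c_2>0$ such that the following holds for every integer $t\ge1$ and all $n\ge n_0(t)$. Assume that
$$m\ \ge\ c_1\,n^{1/2+1/t}\,(1-q)^{-3/4},\tag{1}$$
and put $\kappa=4n\ln n/((1-q)m^2)$, which is $o(1)$. Given the graph, $m$ and $q$, a deterministic algorithm returns at most $(1+2\kappa)n/m$ cliques in time $n^{O(2^t)}$. With probability at least $1-e^{-c_2(1-q)m}$, whatever the adversary does:

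* $C$ belongs to the list;
* at most $2\kappa m$ elements of $C$ belong to another member of the list.

In particular, a uniformly drawn representative identifies $C$ exactly with probability $1-o(1)$.

## 3 Overview

This section introduces a representation of candidate cliques and explains where the basic arguments stop. It then presents the equality test, the dimension count and the resulting algorithm.

Write $\delta=1-q$. Let $A$ be the symmetric matrix with $A_{ij}=1$ if $i\ne j$ are *not* linked, and $A_{ij}=0$ otherwise. Let $B$ be its $(V\setminus C)\times C$ block. The symbol $J$ denotes an all-ones matrix and $\circ$ the entrywise product. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For a parameter $\sigma\ge1$, set
$$H=A-\delta J,\qquad D=\delta m,\qquad \lambda=D^2/\sigma^2,\qquad \mu=\lambda\sqrt\delta,\qquad R=2^t.$$

In this section $C$ is any clique of size $m$ satisfying two assumptions:

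* **(A1)** $\|B-\delta J\|\le\sigma$.
* **(A2)** Every spurious example is unlinked to at least $D/2$ elements of $C$.

We also assume
$$\mu\ \ge\ 2^{52}n^{2/t}.\tag{2}$$
Note that $\lambda\ge\mu$.

### 3.1 Representing candidate cliques

A candidate is described by a vector of variables $w=(w_i)_{i\in V}$ and an auxiliary $n\times n$ matrix of variables $F$. Put
$$W=\mathrm{Diag}(w),\qquad E=HW+\delta ww^\top,\qquad x=w/\sqrt m.$$
The axioms are
$$w_i^2=w_i,\qquad \sum_i w_i=m,\qquad A_{ij}w_iw_j=0,\qquad E^\top E+F^\top F=\sigma^2I.\tag{3}$$
At $w=\mathbf 1_C$, the matrix $E$ is $B-\delta J$ padded with zeros. By (A1), this $w$ satisfies (3) for a suitable $F$.

Write $f\equiv g$ if $g-f$ is a polynomial combination of the axioms. Write $f\preceq g$ if $g-f$ is such a combination plus a sum of squares. For instance $\|x\|^2\equiv1$, and every vector $y$ of polynomials satisfies
$$\|Ey\|^2\preceq\sigma^2\|y\|^2,\qquad \|Wy\|^2\preceq\|y\|^2,\qquad \langle x,y\rangle^2\preceq\|y\|^2.\tag{4}$$
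If $0\preceq f\preceq g$, then $f^r\preceq g^r$, as one sees by factoring $g^r-f^r$.

**Definition:** *Pseudo-expectation*

A pseudo-expectation is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $20R$ in $(w,F)$. It maps 1 to 1, is nonnegative on squares, and vanishes on multiples of the axioms.

Before powers are taken, all relations below have certificates of degree at most 20. The bound $20R$ covers every power that we use.

Pseudo-expectations form a compact convex set, described by a semidefinite program of size $n^{O(R)}$. We follow the usual convention of treating convex programs over this set as solved exactly. The moments and the coefficients needed in the proofs are bounded by $n^{O(R)}$, while the ellipsoid method reaches exponentially small error in time $n^{O(R)}$.

We also use a second copy $(w',F')$ of the variables, with the product functional $\tilde{\mathbb E}_2=\tilde{\mathbb E}\otimes\tilde{\mathbb E}$. It vanishes on multiples of both sets of axioms. It is nonnegative on squares because a Kronecker product of positive semidefinite matrices is positive semidefinite. Define two overlaps and their moments:
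$$\omega=\frac{\langle w,w'\rangle}{m},\qquad M_j=\tilde{\mathbb E}_2\,\omega^j,\qquad\qquad \omega_*=\frac{\langle w,\mathbf 1_C\rangle}{m},\qquad M_j^*=\tilde{\mathbb E}\,\omega_*^j.$$

We have $0\preceq\omega\preceq1$. Nonnegativity of $\tilde{\mathbb E}_2[\omega^{j-1}(a+b\omega)^2]$ for all real $a,b$ gives $M_j^2\le M_{j-1}M_{j+1}$. The same holds for $\omega_*$. Both sequences are thus nonincreasing and log-convex, and they start at 1. Hence
$$M_j\le M_R^{\,j/R},\qquad M_j^*\le (M_R^*)^{j/R}\qquad(1\le j\le R).\tag{5}$$

### 3.2 The limits of degrees and eigenvalues

Divide starts from a representative $s$ and selects an example of maximal degree among those linked to $s$. Suppose that all spurious examples are linked to each other, that $q(n-m)\ge4m$, and that $D\gg\ln n$. Within the neighborhood of $s$, a spurious example misses about $\delta m$ links, while a representative misses about $\delta q(n-m)$. By Chernoff's bound, the first selection is then wrong with high probability.

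Assumption (A1) gives a more robust tool. The next statement is a form of the basic spectral certificate in [5].

**Proposition 1:** *Overlaps are small or nearly complete*
$$\omega_*^2(1-\omega_*)\ \preceq\ \omega_*/\lambda.$$

*Proof.* Let $h=(B-\delta J)w_C$, where $w_C$ is the restriction of $w$ to $C$. By (A1), $\|h\|^2\preceq\sigma^2m\,\omega_*$. For $i\notin C$, the axioms give $w_ih_i\equiv-D\omega_*w_i$. Therefore
$$\|h\|^2\ \succeq\ \sum_{i\notin C}(w_ih_i)^2\ \equiv\ D^2\omega_*^2\,m(1-\omega_*).$$
Divide by $D^2m$. ∎

It is thus enough to reach an overlap well above $1/\lambda$. A uniformly spread candidate has overlap $m/n$. For $\sigma^2$ of order $\delta n$, this exceeds $1/\lambda$ only when $m\gtrsim n^{2/3}\delta^{-1/3}$, which is the bound of [4]. We will replace $m/n$ by a constant times $n^{-2/t}$.

### 3.3 Doubling to conquer

The first step combines two facts. A candidate is an approximate eigenvector of $H$, and its tensor square vanishes on unlinked pairs.

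**Proposition 2:** *An equality test*

There are a real matrix $T$, independent of the variables, and a vector $z$ of polynomials in $w$ such that
$$x\otimes x\equiv Tz,\qquad \|z\|^2\preceq1.\tag{6}$$
Moreover, $\varphi=\|T^\top(x\otimes x')\|^2$ satisfies
$$\varphi\ \preceq\ 128\,(2/\mu+\omega).\tag{7}$$

*Proof.* Let $e=Ew$. Then $Hw\equiv e-Dw$ and $\|e\|^2\preceq\sigma^2m$. Define
$$L=\frac1D\,\big[\,-H\ \ \ \sigma I\,\big]\in\mathbb R^{n\times2n},\qquad \zeta=\frac1{\sqrt m}\begin{pmatrix}w\\ e/\sigma\end{pmatrix}.$$
These satisfy $L\zeta\equiv x$ and $\|\zeta\|^2\preceq2$. The matrix $K=-H/\delta=J-A/\delta$ satisfies $K\circ xx^\top\equiv xx^\top$. Identifying tensors of order two with matrices, set
$$T(Z)=2\,K\circ(LZL^\top),\qquad z=\tfrac12\,\zeta\zeta^\top.$$
This gives (6).

The adjoint of $T$ is $Y\mapsto2L^\top(K\circ Y)L$. Hence
$$\varphi=\frac4{D^2}\,\|L^\top NL\|_F^2,\qquad\text{where } N=WHW'.$$
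For every polynomial vector $y$ we have $HWy=Ey-\delta\langle w,y\rangle w$. By (4),
$$\|L^\top Wy\|^2=\frac{\|HWy\|^2+\sigma^2\|Wy\|^2}{D^2}\ \preceq\ \frac3\lambda\|y\|^2+2\langle x,y\rangle^2.\tag{8}$$
The same holds with $W'$ and $x'$. Since $N\equiv WN$ and $N^\top\equiv W'N^\top$, applying (8) column by column gives
$$\begin{aligned}
\|L^\top NL\|_F^2&\preceq\tfrac3\lambda\|L^\top N^\top\|_F^2+2\|L^\top N^\top x\|^2,\\
\|L^\top N^\top\|_F^2&\preceq\tfrac3\lambda\|N\|_F^2+2\|Nx'\|^2,\\
\|L^\top N^\top x\|^2&\preceq5\|N^\top x\|^2.
\end{aligned}$$
The last line also uses (4) and $\lambda\ge1$. Together,
$$\|L^\top NL\|_F^2\ \preceq\ \frac9{\lambda^2}\|N\|_F^2+6\|Nx'\|^2+10\|N^\top x\|^2.\tag{9}$$

For the last term,
$$\|N^\top x\|^2\equiv\frac1m\|W'e-DW'w\|^2\ \preceq\ 2\sigma^2+2D^2\omega=2D^2(1/\lambda+\omega).$$
By symmetry, $\|Nx'\|^2$ obeys the same bound.

For the first term, note that $H_{ij}^2\le H_{ij}+2\delta$ and $w_iw_j'\succeq0$. Also $\langle w',e\rangle\preceq\frac12(\sigma\|w'\|^2+\|e\|^2/\sigma)\preceq\sigma m$, and $\sigma\le D$. Thus
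$$\|N\|_F^2\ \preceq\ \langle w',Hw\rangle+2\delta m^2\ \equiv\ \langle w',e\rangle-Dm\,\omega+2Dm\ \preceq\ 3Dm=\frac{3D^2}\delta.$$

Substituting in (9) yields
$$\varphi\ \preceq\ \frac{108}{\lambda^2\delta}+128\Big(\frac1\lambda+\omega\Big).$$
Since $\lambda^2\delta=\mu^2\ge\mu$ and $\lambda\ge\mu$, this implies (7). ∎

The term $1/(\lambda^2\delta)$ is the source of the exponent $3/4$.

The second step uses only (6). If $\varphi$ were small, then $x^{\otimes2r}$ would occupy far fewer dimensions than two independent copies of $x^{\otimes r}$. This cannot happen at every doubling of $r$.

**Proposition 3:** *The test cannot always be small*

For every pseudo-expectation there is $r\in\{1,2,4,\dots,2^{t-1}\}$ such that
$$f_r:=\tilde{\mathbb E}_2\,\varphi^r\ \ge\ \big(3^{-24}n^{-2/t}\big)^r.$$

*Proof.* For a polynomial vector $y$, let $|y|=(\tilde{\mathbb E}\|y\|^2)^{1/2}$. This is a seminorm, and $|Gy|\le\|G\|\,|y|$ for every real matrix $G$. Call $(d,\eta)$ *admissible at order $r$* if some orthogonal projection $P$ of rank at most $d$ satisfies $|(I-P)x^{\otimes r}|\le\eta$. Since $|x^{\otimes r}|=1$, an admissible pair with $\eta<1$ has $d\ge1$.

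We claim that, for $0<\eta<1$,
$$(d,\eta)\text{ admissible at order }r\quad\Longrightarrow\quad(d^2f_r\eta^{-6},\,3\eta)\text{ admissible at order }2r.\tag{10}$$

Let $\rho=\tilde{\mathbb E}\,[x^{\otimes r}(x^{\otimes r})^\top]$. This matrix is positive semidefinite with trace 1. By admissibility, its eigenvalues beyond the $\lfloor d\rfloor$ largest sum to at most $\eta^2$. Among the $\lfloor d\rfloor$ largest, those below $\eta^2/d$ also sum to at most $\eta^2$. Let $P$ project onto the eigenvectors with eigenvalue at least $\eta^2/d$. Then
$$\operatorname{tr}((I-P)\rho)\le2\eta^2,\qquad P\le(d/\eta^2)\,\rho,$$
where inequalities between matrices refer to the semidefinite order.

Put $\Pi=P\otimes P$. From $I-\Pi\le(I-P)\otimes I+I\otimes(I-P)$ and $\|x\|^2\equiv1$, we obtain
$$|(I-\Pi)x^{\otimes2r}|\le2\eta.$$

Each copy of $T$ has two output factors. Let $T_r$ be $T^{\otimes r}$ with its output reordered so that the $r$ first factors precede the $r$ second factors. Then
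$$x^{\otimes2r}\equiv T_rz^{\otimes r},\qquad |z^{\otimes r}|\le1,\qquad \|T_r^\top(x^{\otimes r}\otimes x'^{\otimes r})\|^2=\varphi^r.$$
It follows that
$$\|\Pi T_r\|_F^2=\operatorname{tr}(T_r^\top\Pi T_r)\le\frac{d^2}{\eta^4}\operatorname{tr}\big(T_r^\top(\rho\otimes\rho)T_r\big)=\frac{d^2f_r}{\eta^4}.$$

Let $Q$ project onto the left singular vectors of $\Pi T_r$ with singular value above $\eta$. Its rank is at most $d^2f_r\eta^{-6}$, and $\|(I-Q)\Pi T_r\|\le\eta$. Therefore
$$|(I-Q)x^{\otimes2r}|\ \le\ |(I-\Pi)x^{\otimes2r}|+|(I-Q)\Pi T_rz^{\otimes r}|\ \le\ 3\eta.$$
This proves (10).

Now set $\eta_j=3^{j-t-1}$, $d_0=n$ and $d_{j+1}=d_j^2f_{2^j}\eta_j^{-6}$. By induction, $(d_j,\eta_j)$ is admissible at order $2^j$ for $0\le j\le t$. So every $d_j$ is at least 1, and $f_{2^j}>0$ for $j<t$. Unrolling the recursion gives
$$0\ \le\ \frac{\ln d_t}{2^t}\ \le\ \ln n+\frac12\sum_{j=0}^{t-1}\frac{\ln f_{2^j}}{2^j}+6(t+1)\ln3.$$
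Some term of the sum is therefore at least $-(2/t)\ln n-24\ln3$. ∎

Put $\beta=2^{-47}n^{-2/t}$, so that (2) reads $\mu\beta\ge32$. Take $r$ from Proposition 3. Raise (7) to the power $r$, expand, and apply (5). Since $3^{24}<2^{39}$, this gives
$$256\,\beta\ \le\ f_r^{1/r}\ \le\ 128\,\big(2/\mu+M_R^{1/R}\big).$$
As $2/\mu\le\beta$, **every** pseudo-expectation satisfies
$$M_R\ \ge\ \beta^R.\tag{11}$$

### 3.4 Recovering the subconcept

Inequality (11) concerns the overlap of two candidates. Choosing the pseudo-expectation of least norm transfers it to the overlap with $C$ (Fig. 1).

> **Algorithm Double**
>
> Input: the link graph, $m$, $\delta$, $\sigma^2$, $t$.
>
> 1. Find a pseudo-expectation for (3) that minimizes $\|\tilde{\mathbb E}\,w^{\otimes R}\|^2$.
> 2. For each $\tau\in V^R$, put $w_\tau=w_{\tau_1}\cdots w_{\tau_R}$. If $\tilde{\mathbb E}\,w_\tau>0$:
>    * Set $p_i=\tilde{\mathbb E}[w_\tau w_i]/\tilde{\mathbb E}\,w_\tau$ and $U=\{i:p_i>1/2\}$.
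>    * Repeat $\lceil\log_2n\rceil$ times: $U:=\{i\in V:(A\mathbf 1_U)_i\le D/4\}$.
>    * Record $U$ if it is a clique of size $m$.
> 3. Return the distinct recorded sets.

**Fig. 1.** Algorithm Double

**Proposition 4:** *Exact recovery under deterministic assumptions*

Under (A1), (A2) and (2), Algorithm Double runs in time $n^{O(2^t)}$ and its output contains $C$.

*Proof.* The running time follows from the size of the program and the number of tuples.

Let $a=\tilde{\mathbb E}\,x^{\otimes R}$ and $b=(\mathbf 1_C/\sqrt m)^{\otimes R}$. Evaluation at the solution of (3) given by $C$ is a pseudo-expectation. By convexity and minimality, $\langle a,b-a\rangle\ge0$. Hence, by (11),
$$M_R^*=\langle a,b\rangle\ \ge\ \|a\|^2=M_R\ \ge\ \beta^R.$$
Then (5) gives $M_{R-1}^*\le M_R^*/\beta$. Multiplying Proposition 1 by $\omega_*^{R-2}$, we get
$$\tilde{\mathbb E}\,[\omega_*^R(1-\omega_*)]\ \le\ \frac{M_{R-1}^*}\lambda\ \le\ \frac{M_R^*}{\lambda\beta}\ \le\ \frac{M_R^*}{32}.$$

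Expand $\omega_*^R=m^{-R}\sum_{\tau\in C^R}w_\tau$. All the numbers $\tilde{\mathbb E}\,w_\tau$ and $\tilde{\mathbb E}[w_\tau(1-\omega_*)]$ are nonnegative. So some $\tau\in C^R$ has
$$\tilde{\mathbb E}\,w_\tau>0,\qquad \tilde{\mathbb E}[w_\tau(1-\omega_*)]\le\tfrac1{32}\,\tilde{\mathbb E}\,w_\tau.$$
For this tuple, $p_i\in[0,1]$, $\sum_ip_i=m$, and
$$\sum_{i\notin C}p_i=\sum_{i\in C}(1-p_i)\le m/32.$$
The initial set $U$ therefore satisfies $|U\triangle C|\le m/8$.

It remains to analyze an update $U\mapsto U'$ when $|U\triangle C|\le m/8$. There are two kinds of error.

* An element of $C\setminus U'$ is unlinked to more than $D/4$ elements of $U\setminus C$. Its coordinate in $(B-\delta J)^\top\mathbf 1_{U\setminus C}$ is thus at least $D/8$. By (A1), there are at most $64|U\setminus C|/\lambda$ such elements.
* By (A2), an element of $U'\setminus C$ is unlinked to at least $D/4$ elements of $C\setminus U$. Its coordinate in $(B-\delta J)\mathbf 1_{C\setminus U}$ is thus at least $D/8$. There are at most $64|C\setminus U|/\lambda$ such elements.

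Since $\lambda\ge128$, each update at least halves $|U\triangle C|$. The final set is $C$. ∎

## 4 Validation in the Semirandom Model

This section derives the theorem from Proposition 4 and compares it with earlier bounds.

### 4.1 Proof of the theorem

Take $c_1\ge1$. Since $m\le n$, condition (1) forces $\delta\ge n^{-2/3}$. Hence
$$D\ \ge\ c_1n^{1/2}\delta^{1/4}\ \ge\ c_1n^{1/3}.\tag{12}$$
We use three events. Each depends only on $B$, so the adversary cannot affect it.

*Assumption (A1).* We use a result of Bandeira and van Handel [8, Corollary 3.12 and Remark 3.13]. Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by 1 in absolute value. Suppose that the variances in each row sum to at most $v$. Then, for an absolute constant $c_0$, which we take to be an integer, and all $u\ge0$,
$$\Pr(\|X\|\ge c_0\sqrt v+u)\le n\,e^{-u^2/c_0}.$$
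Apply this to the symmetric matrix with off-diagonal block $B-\delta J$, taking $v=\delta n$ and $u=\sqrt{\delta n}$. With $\sigma=(c_0+1)\sqrt{\delta n}$, assumption (A1) fails with probability at most $ne^{-D/c_0}$. Moreover
$$\mu=\frac{\delta^{3/2}m^2}{(c_0+1)^2\,n},$$
so (1) implies (2) when $c_1\ge2^{26}(c_0+1)$.

*Assumption (A2).* By Chernoff's bound, it fails with probability at most $ne^{-D/8}$.

*Small intersections.* Let $\ell=4\ln n/\delta$. Consider a set $C'\ne C$ of size $m$ with $|C'\cap C|>\ell$, and write $b=|C'\setminus C|$. If $C'$ is a clique, all pairs between $C'\cap C$ and $C'\setminus C$ are linked. This event has probability at most $e^{-\delta b(m-b)}$.

For each $b\le m/2$ there are at most $n^{2b}$ such sets, and there are at most $n^m$ sets in all. So the probability that the event occurs for some $C'$ is at most
$$\sum_{b\ge1}\big(n^2e^{-D/2}\big)^b+n^me^{-\delta\ell m/2}.$$
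The last term equals $n^{-m}\le2^{-D}$.

By (12), for $c_1$ large enough the three failure probabilities sum to at most $e^{-c_2D}$.

Run Algorithm Double. Then delete every recorded set that meets another recorded set in more than $\ell$ elements. Outside the failure events, $C$ is recorded by Proposition 4, and it is not deleted.

Suppose that $k\ge1$ sets remain. Applying Cauchy–Schwarz to the sum of their indicator vectors gives
$$(km)^2\le n\,(km+k^2\ell).$$
Here $n\ell/m^2=\kappa\le4n^{-2/t}\ln n$, which is at most $1/2$ for $n\ge n_0(t)$. Thus
$$k\le\frac{n}{m(1-\kappa)}\le(1+2\kappa)\frac nm.$$
Finally, the sets other than $C$ cover at most $k\ell\le2n\ell/m=2\kappa m$ elements of $C$. ∎

### 4.2 Comparison of the bounds

Table 1 gives the exponent $a$ for which $m\ge n^{a+\varepsilon}$ suffices in polynomial time when $1-q=n^{-\gamma}$. The new exponent is the smallest of the three exactly when $0<\gamma<2/5$.

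| | exponent | $\gamma=0.04$ | $\gamma=0.1$ | $\gamma=0.2$ | $\gamma=0.3$ |
|---|---|---|---|---|---|
| [6] | $1/2+4\gamma$ | 0.660 | 0.900 | – | – |
| [4], approximate recovery | $2/3+\gamma/3$ | 0.680 | 0.700 | 0.733 | 0.767 |
| This paper | $1/2+3\gamma/4$ | 0.530 | 0.575 | 0.650 | 0.725 |

**Table 1.** Sufficient size of the subconcept. A dash marks a vacuous bound.

The theorem gives no improvement for constant $q$. At $q=1/2$, for instance, $m$ of order $\sqrt{n\log n}$ already suffices [7].

## 5 Discussion and Perspectives

Compared with [1], the theorem controls the whole subconcept rather than one selection step, and it allows $q$ to tend to 1 while $m/n$ tends to 0. The price is a running time of $n^{2^{O(1/\varepsilon)}}$ with large constants, so the algorithm is not a practical replacement for Divide.

The semirandom model originates with Feige and Kilian [2], and the version used here is that of Charikar, Steinhardt and Valiant [3]. The closest work is that of Buhai, Kothari and Steurer [5], who reach $m\ge n^{1/2+\varepsilon}$ at $q=1/2$ and also treat $q$ tending to 1. Our least-norm objective and our rounding by conditioning follow their approach, which builds on [9, 10]. Encoding a spectral bound with auxiliary variables is standard in robust estimation [11].

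The method of [5] certifies that the random links contain no large unbalanced biclique. Its authors give low-degree evidence that such certificates need $m$ to scale as $(1-q)^{-1}$. We use only the basic certificate, Proposition 1, and obtain the gain from Propositions 2 and 3. On the other hand, [4] and [5] tolerate the deletion of links leaving $C$. Our proof does not, since deletions can destroy (A1).

Propositions 2 and 3 have relatives in other areas. Turning quadratic constraints into linear ones on the tensor square of a subspace is the idea behind [12]. The map $T$ can be read as an equality test between fingerprints, in the sense of [13]. The argument that a bounded potential cannot drop at every scale resembles global correlation rounding [14], with dimension in place of entropy.

Two questions remain. The first is whether the exponent $3/4$ can be lowered toward the information-theoretic value $1/2$; we prove no lower bound. The second is whether the running time can be reduced to $n^{O(1/\varepsilon)}$. Section 3 uses only one operator norm and one degree bound, so finer properties of the random links may help with both.
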